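# A Short Proof of the Equal-Rate Capacity of the Reciprocal Phase-Fading Three-Way Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the three-way channel, each of three nodes has a message that both other nodes want. Ong proved that the *reciprocal* phase-fading AWGN channel with link SNRs $\gamma_{23}\le\gamma_{12}\le\gamma_{13}$ has *equal-rate* capacity $\frac12\log_2(1+\gamma_{12}+\gamma_{23})$. This paper gives a simpler, self-contained proof. One node repeats a fixed number of bits from each message it hears. This shifts rate from the weak link to the stronger links and leaves the sum rate at each receiver unchanged. Every decoding step is then ordinary two-user multiple-access decoding of a single block, with no network coding and no joint decoding across blocks. The same argument gives the equal-rate capacity of the *sender-symmetrical* phase-fading channel. A short proof of the capacity region of the *finite-field* channel is also included.

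## I. Introduction

Two nodes exchanging messages over an additive white Gaussian noise (AWGN) channel gain nothing by adapting their inputs to what they have heard [1]. A third node changes this, because it can relay for the other two. Ong [2] studied the three-node problem in which every node must learn both other messages, and obtained three capacity results. Two of them need no cooperation. The third, which is our main subject, gives the largest common rate of the phase-fading AWGN channel when each link has the same signal-to-noise ratio (SNR) in both directions.

In the proof of [2], one node decodes the other two messages by multiple-access decoding and forwards their modulo-sum. Each remaining node runs a joint-typicality test spanning two blocks, which requires its own analysis of four error events. The converse uses the cut-set bound and the optimality of independent Gaussian inputs under phase fading.

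A closely related achievability result is due to Xie. For fixed channel gains, his decode-and-forward region [3, Thm. 4.1], [4, Thm. 4.1] contains the rates considered here. The three-node proof in [3] treats many cases. The simpler and more general proof in [4] combines a multi-block multiple-access lemma [5], an induction on the sets of nodes being relayed, and an argument that decoding delays stay bounded.

In this paper, we show that the two-user multiple-access theorem, which both approaches already use, is the only coding theorem needed. Suppose that node 1 repeats, one block late, $s$ bits per channel use of node 3's message. Node 2 decodes the blocks in reverse order, so it knows these bits before it examines node 3's codeword. It therefore faces the rate pair $(R+s,R-s)$ in place of $(R,R)$. We choose $s$ to put this pair inside its multiple-access region, and treat node 3 in the same way.

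The ingredients are classical. Forwarding a short index that confines the sender's codeword to a subcode is the binning idea of Cover and El Gamal [6]; see also [7]. Backward decoding is due to Willems [8]. Letting each receiver prune a common codebook with its own side information appears in Tuncel [9] and Xie [3]. The converse is the usual Fano argument, with phase fading playing the role it has in [10], [11]. Our contribution is the reduction to single-block multiple-access decoding. The capacity formulas are those of [2].

### A. Main Results

We give self-contained proofs of

1. the capacity region of the finite-field channel (Theorem 1),
2. the equal-rate capacity of the sender-symmetrical phase-fading AWGN channel (Theorem 2), and
3. the equal-rate capacity of the reciprocal phase-fading AWGN channel (Theorem 3).

The simplification concerns Theorem 3, whose proof is independent of Section IV. The other two theorems are included to cover all three results of [2].

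## II. Channel Model

Throughout, $i,j,k$ are distinct elements of $\{1,2,3\}$, logarithms are to base 2, and $\mathsf C(x)\triangleq\log(1+x)$. Note that
$$\mathsf C(x+y)\le \mathsf C(x)+\mathsf C(y)\qquad (x,y\ge0).\tag{1}$$
At time $t$, node $k$ receives
$$Y_k[t]=G_{ik}[t]X_i[t]+G_{jk}[t]X_j[t]+Z_k[t].$$
The noises are independent across nodes, i.i.d. in time, and independent of the messages.

In the *finite-field* model, the symbols and the arithmetic are those of a field with $F$ elements. The gains are non-zero constants known to all nodes, and each $Z_k$ has an arbitrary distribution.

In the *phase-fading AWGN* model, the symbols are complex, $Z_k[t]\sim\mathcal{CN}(0,N_k)$, and $G_{ik}[t]=|G_{ik}|e^{\imath\theta_{ik}[t]}$. The magnitudes are non-zero constants known to all nodes. The phases are uniform on $[0,2\pi)$, independent across links and times, and independent of the noises and messages. Only node $k$ observes $\Theta_k[t]\triangleq(\theta_{ik}[t],\theta_{jk}[t])$. Node $i$ has expected average power at most $P_i>0$, and the SNR of the link $i\to k$ is $\gamma_{ik}\triangleq|G_{ik}|^2P_i/N_k$. (The square is missing from the definition printed in [2], but its formulas require it.) After rescaling inputs and outputs, we may assume that
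$$P_i=N_k=1,\qquad |G_{ik}|=\sqrt{\gamma_{ik}}.$$

Write $Y'_k[t]\triangleq(Y_k[t],\Theta_k[t])$, with $\Theta_k[t]$ constant in the finite-field model. In a code of length $n$, node $k$ holds a uniform message $W_k$ of $nR_k$ bits, and the three messages are independent. The input $X_k[t]$ is a function of $W_k$ and $Y'_k[1],\dots,Y'_k[t-1]$. Node $k$ estimates $(W_i,W_j)$ from $W_k$ and all its observations. We suppress the rounding of numbers of bits, which does not affect rates.

A triplet $(R_1,R_2,R_3)$ is *achievable* if the probability $P_{\rm e}$ that some estimate is wrong can be made to vanish as the length grows. The *capacity region* is the closure of the set of achievable triplets. The *equal-rate capacity* is the supremum of all $R$ for which $(R,R,R)$ is achievable.

## III. Outer Bounds to the Capacity Region

We need only one bound for each receiver.

**Lemma 1.** *Every achievable triplet satisfies, for each $k$,*
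$$R_i+R_j\le\log F-H(Z_k)\tag{2}$$
*in the finite-field model, and*
$$R_i+R_j\le \mathsf C(\gamma_{ik}+\gamma_{jk})\tag{3}$$
*in the phase-fading AWGN model.*

*Proof:* The phases $\Theta_k[t]$ are independent of the messages and of the past. Fano's inequality and the chain rule therefore give
$$
\begin{aligned}
n(R_i+R_j)(1-P_{\rm e})-1
&\le\sum_{t=1}^n I\big(W_i,W_j;Y_k[t]\,\big|\,W_k,Y'_k[1],\dots,Y'_k[t-1],\Theta_k[t]\big)\\
&\le\sum_{t=1}^n\big(H(Y_k[t])-H(Z_k[t])\big),
\end{aligned}
$$
where $H$ means differential entropy in the AWGN model. For the second line, write each mutual information as a difference of two entropies of $Y_k[t]$. Drop the conditioning in the first, and condition additionally on $X_i[t],X_j[t]$ in the second.

In the finite-field model, $H(Y_k[t])\le\log F$, which gives (2).

In the AWGN model, the Gaussian maximum-entropy bound shows that the $t$-th summand is at most $\log E|Y_k[t]|^2$. The current phases are independent of the current inputs and $E\,e^{\imath(\theta_{ik}[t]-\theta_{jk}[t])}=0$. Hence, however the inputs are correlated,
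$$E|Y_k[t]|^2=1+\gamma_{ik}E|X_i[t]|^2+\gamma_{jk}E|X_j[t]|^2 .$$
By concavity of the logarithm and the power constraints, the sum is at most $n\,\mathsf C(\gamma_{ik}+\gamma_{jk})$. This gives (3). ∎

## IV. Capacity Region of the Finite-Field Model

**Theorem 1.** *The capacity region of the finite-field three-way channel consists of the non-negative triplets satisfying (2) for every $k$.*

*Proof:* Lemma 1 is the converse. For achievability, scale such a triplet by any factor in $(0,1)$ and, as in [2], draw all codewords independently and uniformly.

If $R_i+R_j=0$, node $k$ has nothing to decode. Otherwise, choose $\delta>0$ with $R_i+R_j+H(Z_k)+\delta<\log F$. Let $\mathcal T$ be the set of noise sequences of probability at least $2^{-n(H(Z_k)+\delta)}$, so that $|\mathcal T|\le2^{n(H(Z_k)+\delta)}$. Node $k$ looks for the unique message pair with
$$\boldsymbol Y_k-G_{ik}\boldsymbol x_i(w_i)-G_{jk}\boldsymbol x_j(w_j)\in\mathcal T.$$
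The true pair passes with probability tending to one, by the law of large numbers. For a wrong pair, the left side is uniform because the gains are invertible. So some wrong pair passes with probability at most $2^{n(R_i+R_j)}|\mathcal T|/F^n\to0$. ∎

## V. Capacity Inner Bound for the Phase-Fading AWGN Model

### A. Multiple-Access Decoding

For $g_1,g_2>0$, let $\mathcal M(g_1,g_2)$ be the set of non-negative pairs $(r_1,r_2)$ with
$$r_1<\mathsf C(g_1),\qquad r_2<\mathsf C(g_2),\qquad r_1+r_2<\mathsf C(g_1+g_2).$$
The next lemma is the textbook random-coding theorem for the Gaussian multiple-access channel [12, Sec. 15.3]. For completeness, we include a proof by threshold decoding in the manner of [13].

**Lemma 2.** *Let $(r_1,r_2)\in\mathcal M(g_1,g_2)$. For $\ell=1,2$, draw a list of at most $2^{nr_\ell}$ words $\boldsymbol T_\ell(m)\sim\mathcal{CN}(0,g_\ell I_n)$, all independently. Let $\boldsymbol Y=\boldsymbol T_1(m_1^*)+\boldsymbol T_2(m_2^*)+\boldsymbol Z$, with independent noise $\boldsymbol Z\sim\mathcal{CN}(0,I_n)$. Then $(m_1^*,m_2^*)$ can be recovered from $\boldsymbol Y$ and the lists with error probability tending to zero, uniformly in $(m_1^*,m_2^*)$.*

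*Proof:* For non-empty $A\subseteq\{1,2\}$, put $g_A=\sum_{\ell\in A}g_\ell$ and $r_A=\sum_{\ell\in A}r_\ell$. Choose $\delta>0$ with $r_A+\delta<\mathsf C(g_A)$ for all three sets. Let $\phi_v(\boldsymbol y)=(\pi v)^{-n}e^{-\|\boldsymbol y\|^2/v}$. The decoder looks for the unique pair $(m_1,m_2)$ such that, for all $A$,
$$L_A\triangleq\frac{\phi_1\big(\boldsymbol Y-\boldsymbol T_1(m_1)-\boldsymbol T_2(m_2)\big)}{\phi_{1+g_A}\big(\boldsymbol Y-\sum_{\ell\notin A}\boldsymbol T_\ell(m_\ell)\big)}\ge2^{n(r_A+\delta)}.$$
For the true pair, $\frac1n\log L_A\to\mathsf C(g_A)$ in probability by the law of large numbers, so it passes with probability tending to one.

At most $2^{nr_A}$ pairs are wrong in exactly the coordinates $A$. For such a pair, averaging the numerator over the wrong words gives the denominator, since $\phi_1*\phi_{g_A}=\phi_{1+g_A}$. Thus $E[L_A]=1$. By Markov's inequality and the union bound, some wrong pair passes with probability at most $3\cdot2^{-n\delta}$. ∎

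### B. Shifting Rate Between Links

**Lemma 3.** *Suppose that $R>0$ satisfies*
$$2R<\mathsf C(\gamma_{ik}+\gamma_{jk})\quad\text{for } k=1,2,3,\tag{4}$$
$$R<\mathsf C(\gamma_{1k})\ \text{ and }\ R<\mathsf C(\gamma_{k1})\quad\text{for } k=2,3.\tag{5}$$
*Then the equal-rate capacity of the phase-fading AWGN channel is at least $R$.*

*Proof:* In this proof, $(j,k)$ stands for either $(2,3)$ or $(3,2)$.

*Rates.* Choose $s_j$ with
$$\max\{0,\;R-\mathsf C(\gamma_{jk})\}<s_j<\min\{R,\;\mathsf C(\gamma_{1k})-R\}.$$
This is possible because $0<R<\mathsf C(\gamma_{1k})$, $\gamma_{jk}>0$, and $2R<\mathsf C(\gamma_{1k})+\mathsf C(\gamma_{jk})$ by (4) and (1). Together with (4) and (5), the choice gives
$$(R,R)\in\mathcal M(\gamma_{21},\gamma_{31}),\qquad (R+s_j,\,R-s_j)\in\mathcal M(\gamma_{1k},\gamma_{jk}).\tag{6}$$
The inequalities are strict, so we can fix $\rho\in(0,1)$ such that (6) still holds with every SNR multiplied by $\rho$.

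*Encoding.* We use $B$ blocks of length $n$. In block $b$, each node has an $nR$-bit message; the messages of block $B$ are fixed to zero. Split node $j$'s message as $W_j^{(b)}=(U_j^{(b)},V_j^{(b)})$, with $ns_j$ and $n(R-s_j)$ bits respectively, and set $U_j^{(0)}=0$.

Draw three independent codebooks with i.i.d. $\mathcal{CN}(0,\rho)$ letters, to be used in every block. In block $b$, the nodes send
$$\boldsymbol x_1\big(W_1^{(b)},U_2^{(b-1)},U_3^{(b-1)}\big),\qquad \boldsymbol x_2\big(U_2^{(b)},V_2^{(b)}\big),\qquad \boldsymbol x_3\big(U_3^{(b)},V_3^{(b)}\big),$$
where node 1 uses its estimates of the two $U$'s. A word of energy above $n$ is replaced by the zero word, so the power constraints always hold.

*Decoding.* Node 1 decodes each block as soon as it ends. Node $k$ waits until the end and decodes in the order $b=B,B-1,\dots,1$. On reaching block $b$, it knows its own $U_k^{(b-1)}$. It also knows $U_j^{(b)}$, which it decoded from block $b+1$ (or which is zero if $b=B$).

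Each receiver keeps only the codewords consistent with what it knows. This leaves the two lists shown in Table I. It multiplies these words letter by letter by the observed channel gains and applies the decoder of Lemma 2.

**Table I. Decoding of block $b$**

| Receiver | Already knows | Candidate lists | List rates | Learns |
|---|---|---|---|---|
| Node 1 | — | $\boldsymbol x_2(\cdot,\cdot)$ and $\boldsymbol x_3(\cdot,\cdot)$ | $(R,\ R)$ | $W_2^{(b)},\ W_3^{(b)}$ |
| Node 2 | $U_2^{(b-1)},\ U_3^{(b)}$ | $\boldsymbol x_1(\cdot,U_2^{(b-1)},\cdot)$ and $\boldsymbol x_3(U_3^{(b)},\cdot)$ | $(R+s_3,\ R-s_3)$ | $W_1^{(b)},\ U_3^{(b-1)},\ V_3^{(b)}$ |
| Node 3 | $U_3^{(b-1)},\ U_2^{(b)}$ | $\boldsymbol x_1(\cdot,\cdot,U_3^{(b-1)})$ and $\boldsymbol x_2(U_2^{(b)},\cdot)$ | $(R+s_2,\ R-s_2)$ | $W_1^{(b)},\ U_2^{(b-1)},\ V_2^{(b)}$ |

*Error probability.* First consider an ideal run, in which no word is replaced and the true $U$'s are used both in encoding and in forming the lists. Condition on the messages and phases. Each receiver's lists are then fixed parts of two independent codebooks, and they contain the words sent. By circular symmetry, multiplying by the gains leaves the words independent and Gaussian, with variance $\rho$ times the link SNR.

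By (6), Lemma 2 thus applies to each of the $3B$ decodings. Also, since $\rho<1$, each of the $3B$ words sent has energy at most $n$ with probability tending to one. For fixed $B$, the union bound shows that, with probability tending to one, all these decodings succeed and all these energy bounds hold.

On this event, the actual run coincides with the ideal one. Forward induction on $b$ shows that the same words are sent and that node 1 decodes correctly. Backward induction shows that nodes 2 and 3 form the same lists and decode correctly.

Hence some choice of codebooks has vanishing error probability at the equal rate $R(B-1)/B$. Letting $B\to\infty$ completes the proof. ∎

## VI. Equal-Rate Capacity of the Phase-Fading AWGN Model

Define
$$C^*\triangleq\tfrac12\min_k\mathsf C(\gamma_{ik}+\gamma_{jk}).$$
By Lemma 1, the equal-rate capacity is at most $C^*$. By Lemma 3, applied to every $R\in(0,C^*)$, it equals $C^*$ whenever
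$$\mathsf C(\gamma)\ge C^*\quad\text{for each }\gamma\in\{\gamma_{12},\gamma_{21},\gamma_{13},\gamma_{31}\}.\tag{7}$$
It remains to check (7) for the two classes of channels.

### A. The Sender-Symmetrical Case

**Theorem 2.** *If $\gamma_{ik}=\gamma_{jk}\triangleq\gamma_k$ for every $k$, the equal-rate capacity of the phase-fading AWGN three-way channel is*
$$C_{\rm ss}=\tfrac12\log\Big(1+2\min_k\gamma_k\Big).$$

*Proof:* Put $\gamma_0=\min_k\gamma_k$. By (1), $C^*=\frac12\mathsf C(2\gamma_0)\le\mathsf C(\gamma_0)$. Every link has SNR at least $\gamma_0$, so (7) holds. ∎

### B. The Reciprocal Case

**Theorem 3.** *If $\gamma_{ij}=\gamma_{ji}$ for all $i\ne j$, and the nodes are labelled so that $\gamma_{23}\le\gamma_{12}\le\gamma_{13}$, the equal-rate capacity of the phase-fading AWGN three-way channel is*
$$C_{\rm r}=\tfrac12\log(1+\gamma_{12}+\gamma_{23}).$$

*Proof:* The total received SNR is smallest at node 2. So, by (1),
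$$C^*=\tfrac12\mathsf C(\gamma_{12}+\gamma_{23})\le\tfrac12\mathsf C(2\gamma_{12})\le\mathsf C(\gamma_{12}).$$
All four links at node 1 have SNR at least $\gamma_{12}$, so (7) holds. ∎

## VII. Concluding Remarks

We have proved the reciprocal capacity theorem using only single-block multiple-access decoding. Relaying serves to move each receiver's rate pair along a line of constant sum.

For the example $(\gamma_{23},\gamma_{12},\gamma_{13})=(1,6,8)$ of [2], the equal-rate capacity is $3/2$. The pair $(3/2,3/2)$ lies outside the multiple-access regions of nodes 2 and 3, because the link between them supports only one bit. Repeating half a bit per channel use of each of their messages moves the pair to $(2,1)$, which lies in the closure of both regions.

Reciprocity was used only to evaluate $C^*$ and to verify (7). The same proof therefore gives equal-rate capacity $C^*$ for every phase-fading AWGN three-way channel that satisfies (7) under some labelling of the nodes.
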